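# A Hyperbolic Secant Law for Kernel Stein Discrepancy Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** KSD Descent samples from a target $\pi$ by following the Wasserstein gradient flow of the squared Kernel Stein Discrepancy (KSD). The KSD is almost blind to the weights of well-separated modes. We ask whether the flow corrects these weights nonetheless, and by which law. For a balanced mixture of two Gaussians on the line and a narrow Matérn kernel, we show that the imbalance between the modes follows the curve $\operatorname{sech}(t/\tau+t_0)$, uniformly in time, as the separation grows. We compute $\tau$ with its prefactor. Up to a polynomial factor, it is the *cube* of the relaxation time of the Langevin diffusion. The law also holds for exponentially many particles and, when the imbalance is small, for kernels of fixed bandwidth. For double wells in any dimension, we prove that the cube is a lower bound, attained for narrow kernels and small imbalances.

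## 1 Introduction

Many sampling methods access their target $\pi$ only through the score $s=\nabla\log\pi$, which does not involve the normalization constant. KSD Descent (Korba et al., 2021) is a deterministic method of this kind. It moves particles along the Wasserstein gradient flow of $\mathcal F(\mu)=\frac12\mathrm{KSD}^2(\mu|\pi)$. Testing it on a symmetric mixture of two Gaussians, Korba et al. found that particles can be caught between the modes, and that an uneven initialization can leave one mode overweighted.

For the Langevin diffusion, the second effect is described by Kramers' law: the excess weight decays exponentially, at a rate set by the density of $\pi$ at the barrier. We look for the corresponding law for the KSD flow. It is not clear that one exists. The flow is nonlinear and does not smooth the density. It also has stationary measures other than $\pi$, and one of them can sit on the barrier itself.

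**Related works.** The insensitivity of Stein discrepancies to mode weights is documented by Gorham et al. (2019), Wenliang and Kanagawa (2020) and Bénard et al. (2023). These works show that the loss is small at wrongly weighted mixtures, which does not determine the long-time dynamics. Chizat et al. (2026) prove convergence of Wasserstein flows of Sobolev discrepancies on the torus. For kernels smoother than the Coulomb kernel their result is local, with a neighborhood and constants that depend on a lower bound for the densities. Tian et al. (2026) study a regularized flow, which is a different dynamics.

Sharp barrier-crossing asymptotics are classical for diffusions (Kramers, 1940; Bovier et al., 2004; Menz and Schlichting, 2014), and McBride et al. (2026) discuss what metastability implies for gradient flow samplers. Closest to our question, Herrmann and Niethammer (2011) and Arnrich et al. (2012) derive a linear equation for the masses of two wells from the Wasserstein flow of the Kullback–Leibler divergence (KL). We know of no such equation for the flow of a kernel discrepancy.

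**Contributions.** Our main result (Theorem 1) identifies the limit equation for a mixture of two Gaussians. It is nonlinear, it is solved by a hyperbolic secant, and its time scale is explicit. Corollary 2 extends it to particles. Theorem 3 shows that the cubic time scale is not specific to this example: a barrier $E$ at inverse temperature $\beta$ costs a time $e^{3\beta E}$ in any dimension.

Two ideas are borrowed. Pairing the dissipation of an energy with that of an entropy is standard for fourth-order equations (Bernis and Friedman, 1990; Matthes et al., 2009). Banerjee et al. (2025) used the entropy of the joint law of the particles to analyze Stein Variational Gradient Descent. The main new estimate, Lemma 6, shows that the two dissipations together confine the flow to an exponentially small neighborhood of a one-parameter family.

Section 2 sets up the flow, Section 3 treats the Gaussian mixture and Section 4 treats general double wells. Proofs are in the appendices.

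## 2 Background

### 2.1 Notations

We write $\mathcal P_2(\mathbb R^d)$ for the probability measures with finite second moment and $W_2$ for the Wasserstein distance. The target $\pi\in\mathcal P_2(\mathbb R^d)$ has a smooth positive density, also written $\pi$. All derivatives of $s$ of order at least one are bounded. The number $3.14\ldots$ is denoted $\varpi$. The Stein operator is
$$\mathcal Au=\operatorname{div}u+s\cdot u=\pi^{-1}\operatorname{div}(\pi u).$$

### 2.2 Kernel Stein Discrepancy

Fix an integer $m>d/2+3$ and a bandwidth $\ell\in(0,1]$, and let $\Lambda=(1-\ell^2\Delta)^m$. We use the Matérn kernel $k(x,x')=\phi(x-x')$, where $\phi$ is the integrable fundamental solution of $\Lambda$. It is $C^{3,3}$, as Korba et al. require. Another normalization of $k$ would only rescale time.

Set $\|u\|_j=\|(1-\ell^2\Delta)^{j/2}u\|_{L^2}$. The RKHS of $k$ is the Sobolev space $H^m$, with norm $\|\cdot\|_m$ and inner product
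$$\langle u,w\rangle=\sum_{j=0}^m\binom mj\ell^{2j}\int\nabla^ju\cdot\nabla^jw\,dx.\tag{1}$$
For $\mu\in\mathcal P_2(\mathbb R^d)$, let $g_\mu=\phi*(s\mu-\nabla\mu)$. With $k_\pi$ the Stein kernel, we have, for all vector fields $u\in H^m$,
$$\langle g_\mu,u\rangle=\int\mathcal Au\,d\mu,\qquad \mathrm{KSD}(\mu|\pi)=\|g_\mu\|_m,\qquad f_\mu:=\mathcal Ag_\mu=\int k_\pi(x,\cdot)\,d\mu(x).\tag{2}$$
If $\mu=h\pi$ with $h$ smooth and bounded, an integration by parts gives
$$\mathrm{KSD}(\mu|\pi)\le\|\pi\nabla h\|_0.\tag{3}$$

### 2.3 The gradient flow and its two dissipations

A *KSD flow* is a $W_2$-continuous curve $\mu_t=(X_t)_\#\mu_0$ with $X_0=\mathrm{Id}$ and $\dot X_t=-\nabla f_{\mu_t}(X_t)$. For an empirical measure $\mu_0$, this is KSD Descent in continuous time. A flow exists for every $\mu_0\in\mathcal P_2(\mathbb R^d)$, and our results hold for any such flow. Define
$$D(\mu)=\int|\nabla f_\mu|^2d\mu,\qquad Q(\mu)=-\int\mathcal A\nabla f_\mu\,d\mu.$$
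These are the rates of decrease of $\mathcal F$ and of the KL. The KSD is nonincreasing along the flow, whereas $Q$ need not be positive. Appendix A shows that
$$\int_0^\infty D(\mu_t)\,dt\le\tfrac12\mathrm{KSD}^2(\mu_0|\pi),\qquad\int_0^TQ(\mu_t)\,dt\le\mathrm{KL}(\mu_0|\pi).\tag{4}$$

## 3 Mode weights in a mixture of two Gaussians

In this section $d=1$, $m\ge4$ and
$$\pi=\tfrac12\mathcal N(-a,1)+\tfrac12\mathcal N(a,1),\qquad q=\pi(0)=(2\varpi)^{-1/2}e^{-a^2/2},\qquad a\to\infty.$$

### 3.1 Continuous time dynamics

We follow the imbalance $\delta(t)=\mu_t((0,\infty))-\mu_t((-\infty,0))$ on the time scale
$$\tau=\frac{\varpi}{16\,a^2q^3}\sum_{j=0}^m\binom mj(a\ell)^{2j}\int_{\mathbb R}|\operatorname{sech}^{(j)}z|^2\,dz.\tag{5}$$
The bandwidth $\ell$, the initial law $\mu_0\in\mathcal P_2(\mathbb R)$ and the number $\theta$ below may depend on $a$. The constants $\bar\theta<1$, $r$ and $r'$ may not.

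- **(A₁)** $\mathrm{KSD}(\mu_0|\pi)\le\theta q\sqrt{2a}$, where $\theta\le\bar\theta$ and $\theta^2\ell\le a^{-r}$.
- **(A₂)** $\ell\ge a^{-r'}$, $\delta(0)\ge a^{-r'}$ and $\mathrm{KL}(\mu_0|\pi)\le a^{r'}$.

The main example is the wrongly weighted mixture
$$\nu_\theta=\tfrac{1-\theta}2\mathcal N(-a,1)+\tfrac{1+\theta}2\mathcal N(a,1)=(1+\theta\tanh ax)\,\pi.$$
By (3), its KSD is at most $\theta q\sqrt{2a}$. Its KL is at most $\log2$ and its imbalance is $\theta(1-O(q))$. Assumption (A₁) therefore covers macroscopic imbalances with a polynomially small bandwidth. It also covers polynomially small imbalances with a fixed bandwidth.

**Theorem 1.** There is $r$, depending only on $m$, such that the following holds for all $\bar\theta<1$ and $r'>0$. Under (A₁) and (A₂), as $a\to\infty$,
$$\sup_{t\ge0}\Big|\,\delta(t)-\operatorname{sech}\Big(\frac t\tau+t_0\Big)\Big|=o(\delta(0)),$$
where $t_0\ge0$ is defined by $\operatorname{sech}t_0=\delta(0)$.

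See Appendices B.1–B.3 for the proof. For comparison, Kramers' relaxation time for the Langevin diffusion is $\tau_L\sim\frac14\int_{-a}^a\pi^{-1}\sim\varpi/(4aq)$. When $a\ell\to0$, (5) reads
$$\tau\sim\frac{\varpi}{8a^2q^3}\sim\frac{8a}{\varpi^2}\,\tau_L^3.$$
The shape of the relaxation differs as well. The limit curve solves
$$\tau\,\dot y=-y\sqrt{1-y^2},\tag{6}$$
so the relaxation rate is proportional to the geometric mean of the two weights. A small weight $p_0$ first grows like $(\sqrt{p_0}+t/(2\tau))^2$, whereas it grows linearly under the Langevin diffusion.

*Proof idea:* Heuristically, the flow stays near the measures of least KSD for their imbalance $y$. For a narrow kernel these are the mixtures $\nu_y$, and $\mathcal F(\nu_y)\approx aq^2y^2$. The potential $f_\mu$ then differs by $4aq^2y$ between the modes. This difference drives a current through the resistance $\int_{-a}^a\nu_y^{-1}\approx\varpi/(aq\sqrt{1-y^2})$, which gives (6). Two factors $q$ thus come from the loss, and the third from the scarcity of mass at the barrier.

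The difficulty is that small-scale structure of energy $q^3$, far below $\mathcal F$, could already affect the current. We control it by combining both inequalities in (4).

### 3.2 Discrete measures

A Grönwall comparison between particles and the mean-field flow up to time $\tau$ would require doubly exponentially many particles. A single exponential suffices.

**Corollary 2.** Suppose that $\nu_\theta$ satisfies (A₁), with this $\theta$, and (A₂). Let $\mu_0$ be the empirical measure of $N\ge e^{2a^2}$ independent samples of $\nu_\theta$. Then the conclusion of Theorem 1 holds in probability.

The proof is in Appendix B.4.

## 4 Double wells in any dimension

Let now $\pi=\pi_\beta\propto e^{-\beta V}$ on $\mathbb R^d$, with $\beta\to\infty$. We assume the following.

- **(B₁)** $V$ is a smooth Morse function with $\min V=0$, whose derivatives of order at least two are bounded. At infinity, $V\to\infty$ and $\liminf|\nabla V|>0$.
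- **(B₂)** For some $E>0$, the set $\{V<E\}$ has two components $W_\pm$, whose closures meet. Each contains exactly one critical point, at which $V=0$.
- **(B₃)** For some $C$ and all large $\beta$, the Poincaré inequality $\mathrm{Var}_{\pi_\beta}\varphi\le\beta^Ce^{\beta E}\int|\nabla\varphi|^2d\pi_\beta$ holds.

Assumption (B₃) is the Arrhenius law for the Langevin diffusion. It is classical for nondegenerate double wells (Menz and Schlichting, 2014).

Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\psi_\pm=\mathbf 1_{W_\pm}\vartheta(\beta(E-V))$ be smoothed indicators of the wells, and measure the imbalance with
$$\Psi=\frac{\psi_+}{\int\psi_+d\pi}-\frac{\psi_-}{\int\psi_-d\pi}.$$
For $0<\theta\le\int\psi_-d\pi$, start the flow from $(1+\theta\Psi)\pi$. Let $T_\theta$ be the first time at which $\int\Psi\,d\mu_t$ has halved.

**Theorem 3.** Under (B₁)–(B₃) there is $C=C(V,m,\vartheta)$ such that, for all large $\beta$:

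(i) For every $\ell\in(0,1]$ and every KSD flow, with $\varepsilon=\mathrm{KSD}(\mu_0|\pi)$,
$$\Big|\int\Psi\,d\mu_t-\int\Psi\,d\mu_0\Big|^2\le\beta^C\,t\,\varepsilon^2\,(\varepsilon+e^{-\beta E}).$$
Moreover $T_\theta\ge\beta^{-C}e^{3\beta E}$ for every $\theta$.

(ii) If $\ell\le\beta^{-C}$, then $\limsup_{\theta\to0}T_\theta\le\beta^Ce^{3\beta E}$.

See Appendix B.5 for the proof. The first bound in (i) holds for any number of particles.

**Remark 1.** Momentum does not close the gap with the Langevin diffusion. Consider a solution of $\ddot X_t=-\gamma(t)\dot X_t-\nabla f_{\mu_t}(X_t)$, with $\gamma\ge0$, that starts at rest from $(1+\theta\Psi)\pi$ and whose total energy is nonincreasing. Both $\int|\dot X_t|^2d\mu_0$ and $\mathrm{KSD}^2(\mu_t|\pi)$ then stay below $\varepsilon^2$. By (21) below, the halving time is at least $\beta^{-C}e^{3\beta E/2}$.

**Discussion.** In the regimes above, the KSD flow does recover the mode weights, but its activation energy is three times that of the Langevin diffusion. Several cases remain open. We treat Matérn kernels only, and not the Gaussian kernel used in the experiments of Korba et al. Theorem 1 excludes the start from a single component, where (6) has more than one solution. In dimension $d\ge2$, our upper bound concerns vanishing imbalances and does not give the prefactor.

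## A Background

Since $H^m$ embeds in $C_b^3$, (2) gives
$$|\nabla f_\mu(x)|+|\nabla^2f_\mu(x)|\le C_{\pi,k}(1+|x|)\,\mathrm{KSD}(\mu|\pi).\tag{7}$$
Along a flow the KSD is locally bounded, so $X_t$ is a $C^1$ diffeomorphism with $|X_t(x)|\le C_T(1+|x|)$ for $t\le T$. Differentiating $\frac12\iint k_\pi(X_t(x),X_t(x'))\,d\mu_0\,d\mu_0$ under the integral yields $\frac d{dt}\mathcal F(\mu_t)=-D(\mu_t)$. This proves the first part of (4), and also
$$W_2^2(\mu_t,\mu_0)\le\tfrac t2\,\mathrm{KSD}^2(\mu_0|\pi).\tag{8}$$

If $\mathrm{KL}(\mu_0|\pi)<\infty$, Liouville's formula gives $\frac d{dt}\log\frac{d\mu_t}{d\pi}(X_t)=(\mathcal A\nabla f_{\mu_t})(X_t)$. The right side is $O(1+|x|^2)$. Integrating against $\mu_0$ and using $\mathrm{KL}(\mu_T|\pi)\ge0$ proves the second part of (4).

For finitely supported $\mu_0$, the flow is an ODE, which is global by (7) and the decay of the KSD. Approximate a general $\mu_0$ in $W_2$ by such measures. By (7), their flow maps have uniform linear growth and are locally equi-Lipschitz in $(t,x)$. A subsequence converges locally uniformly, and its limit is a KSD flow from $\mu_0$.

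## B Proofs

### B.1 Preliminaries for Theorem 1

We write $X\lesssim Y$ if $X\le a^CY$ for all large $a$, and $X=\tilde O(Y)$ if $|X|\lesssim Y$. In B.1 and B.2, the exponent $C$ depends only on $m$, and all estimates are uniform in $\ell$, $\theta$ and $\mu$. Put $\kappa=\theta\ell^{1/2}$. We choose $r$ so large that the finitely many terms $\tilde O(\kappa)$ in these two sections are $o(1)$.

Let $b(x)=\tanh ax$. Then $\pi=qe^{-x^2/2}\cosh ax$ and $s=-x+ab$, and the two Gaussian densities are $(1\pm b)\pi$. Let $J=[-1,1]$ and $I_j=[-2a+j,2a-j]$. Let $\zeta_j$ be an even cutoff with values in $[0,1]$, supported in $I_j$ and equal to $1$ on $I_{j+1}$, with derivatives bounded uniformly in $a$. For large $a$,
$$\pi\ge q/2\ \text{ on }I_1,\qquad\pi\ge qe^{a-1}/2\ \text{ on }I_1\setminus J,\qquad\pi\le q^{3/4}\ \text{ off }I_3.\tag{9}$$
On $I_1$, each derivative of $1/\pi$ is $\tilde O(1/q)$.

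Let $\Phi$ and $\Pi$ be the distribution functions of $\mathcal N(0,1)$ and of $\pi$. Set
$$\chi(x)=\Phi(x+a)-\Phi(x-a),\qquad G=\zeta_2\chi/\pi,\qquad\Gamma=\|G\|_m^2.$$
Note that $\mathcal A(\chi/\pi)=-2b$.

The Mills ratio $M(x)=\int_0^\infty e^{-xt-t^2/2}dt$ and its derivatives are $O(1/(1+x))$ for $x\ge0$. On $[a,\infty)$, both $\chi/\pi$ and $(1-\Pi)/\pi$ are linear combinations of $(1\pm b)M(x\mp a)$. Their Sobolev norms on this half-line are therefore $\lesssim1$. The same holds for $\chi/\pi$ and $\Pi/\pi$ on $(-\infty,-a]$. We call these the *tail bounds*. Similarly, $(1-\chi)/\pi=O(1)$ on $[-a,a]$.

The function $z\mapsto qG(z/a)$ converges to $\operatorname{sech}z$ together with its derivatives. Each of them is $O(e^{-|z|/4})$ uniformly in $a$: use the formula for $\pi$ when $|z|\le a^2$, and the Mills ratio when $a^2\le|z|\le2a^2$. Dominated convergence and the tail bounds give
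$$\|G\|_0^2\sim\|G\|_{L^2(J)}^2\sim\frac2{aq^2},\qquad\tau\sim\frac{\varpi\,\Gamma}{16aq},\qquad\|(\Lambda-1)G\|_0\lesssim\ell^2\|G\|_0,\qquad\|\mathcal AG\|_m+\Big\|\frac\chi\pi-G\Big\|_m\lesssim1.\tag{10}$$
In particular, $1\le\Gamma/\|G\|_0^2\le1+\tilde O(\ell^2)$.

### B.2 Estimates at a fixed time

Fix $\mu\in\mathcal P_2(\mathbb R)$, possibly discrete, with $\mathrm{KSD}(\mu|\pi)\le\theta q\sqrt{2a}$. We drop $\mu$ from $g$, $f$, $D$ and $Q$. The Fourier transforms of $g$ and $xg$ are $O((1+|\omega|)^{1-2m})$. As $m\ge4$, both functions are in $H^{m+2}$, and $f\in H^{m+1}$.

Let $cG$ be the orthogonal projection of $g$ on $G$ in $L^2(J)$. Define
$$u=g-cG,\qquad n=\|u\|_m+\|u'\|_m+q^2,\qquad v=\zeta_1f',\qquad y=\int b\,d\mu.$$
Then $|c|\lesssim\theta q^2$, $\|u\|_{L^2(J)}\lesssim\theta q$ and $\|u\|_{L^\infty}\le n$. By (2) and (10), $2y=-\langle g,G\rangle+\tilde O(\theta q)$. Hence
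$$|y|\le\tfrac12\Gamma^{1/2}\|g\|_m+\tilde O(\theta q),\qquad|c\Gamma+2y|\lesssim n/q.\tag{11}$$
The first bound gives $|y|\le\bar\theta+o(1)$ and $|y|\lesssim\theta$.

To recover $\mu$ from $g$, we use the operator
$$\mathcal T\xi(x)=\int K(x,z)\,\xi(z)\,dz,\qquad K(x,z)=\frac{\mathbf 1_{z>x}-\Pi(z)}{\pi(z)},\qquad x\in I_1.$$
For $z\in J$ the numerator of $K$ has modulus $\frac12+o(1)$. By (9) and the tail bounds, the other values of $z$ contribute $o(1/(aq^2))$ to $\int K(x,z)^2dz$. Therefore
$$\sup_{I_1}|\mathcal T\xi|\le\frac{1+o(1)}{q\sqrt{2a}}\,\|\xi\|_0.\tag{12}$$

**Lemma 4.** We have $\int_{I_2}\pi^{-1}d\mu\lesssim1$. For every $w\in H^{m-1}$ supported in $I_1$,
$$\Big|\int\frac w\pi\,d\mu-\int w\,\big(1+\mathcal T(c\Lambda G+u)\big)\,dx\Big|\lesssim\frac{\ell^2n}q\,\|w\|_{m-2}.$$

*Proof.* The function $S(z)=\int K(x,z)w(x)\,dx$ solves $\mathcal AS=w/\pi-\int w$. Leibniz's rule on $I_1$ and the tail bounds off $I_1$ give
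$$\|S\|_m\lesssim q^{-1}\|w\|_{m-1},\qquad\|S'\|_{m-2}\lesssim q^{-1}\|w\|_{m-2}.$$
By (2), $\int(w/\pi)\,d\mu=\int w+\langle g,S\rangle$. Taking $w=\zeta_1$ proves the first claim.

Next, by (1),
$$\langle g,S\rangle=\int(c\Lambda G+u)S+\sum_{j=1}^m\binom mj\ell^{2j}\int u^{(j)}S^{(j)}.$$
The first term equals $\int w\,\mathcal T(c\Lambda G+u)$. In the term $j=m$, move one derivative from $S$ to $u$. Each term of the sum is then $O(\ell^2\|u'\|_m\|S'\|_{m-2})$. ∎

The dissipation $D$ controls $f'$ only on the support of $\mu$. The next lemma turns this into a bound with respect to Lebesgue measure.

**Lemma 5.** We have $\|v\|_{m-1}\lesssim n/\ell$ and $\|v\|_0\lesssim\sqrt{D/q}+\ell^{1/2}n^2/q$.

*Proof.* The first bound follows from $f=c\mathcal AG+u'+su$.

For the second, note that $c\Lambda G+u=g+c(\Lambda-1)G$ has $L^2$ norm at most $(\theta+\tilde O(\kappa))q\sqrt{2a}$. By (12), $1+\mathcal T(c\Lambda G+u)\ge(1-\bar\theta)/2$ on $I_1$.

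The product estimate in Sobolev spaces, the embedding $H^1\subset L^\infty$ and interpolation give
$$\|\varphi^2\|_{H^{m-2}}\le C\|\varphi\|_{H^1}\|\varphi\|_{H^{m-2}}\le C\|\varphi\|_{L^2}\|\varphi\|_{H^{m-1}}.$$
Applied to $\varphi=v(\ell\,\cdot)$, this yields
$$\|v^2\|_{m-2}\le C\ell^{-1/2}\|v\|_0\|v\|_{m-1}\lesssim\ell^{-3/2}n\|v\|_0.$$
Now use Lemma 4 with $w=v^2$. Since $\int(v^2/\pi)\,d\mu\le2D/q$, we obtain $\|v\|_0^2\lesssim D/q+\ell^{1/2}n^2q^{-1}\|v\|_0$, which proves the claim. ∎

**Lemma 6.** We have $n^2\le24\,Q+\tilde O(\sqrt{qD}+q^3)$.

*Proof.* By (2), $Q=-\langle g,f'\rangle=\langle g',f\rangle$. Since $v=f'$ on the support of $G$,
$$Q=\langle u',\mathcal Au\rangle+c\langle u',\mathcal AG\rangle-c\int v\,\Lambda G=\langle u',\mathcal Au\rangle+\tilde O(q^2n+\theta q\|v\|_0).\tag{13}$$

*Step 1: coercivity up to a term at the barrier.* Write $\mathcal Au=u'-xu+abu$. Integration by parts gives
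$$\langle u',-xu\rangle=\sum_{j=0}^m\binom mj\ell^{2j}\big(j+\tfrac12\big)\|u^{(j)}\|_0^2\ge\tfrac12\|u\|_m^2.$$
In the same way, $\langle u',bu\rangle$ is a linear combination of terms $\ell^{2j}\int b^{(i)}u^{(j)}u^{(l)}$ with $i\ge1$ and $l\le j\le m$. As $|b^{(i)}|\lesssim e^{-2a|x|}$,
$$|\langle u',abu\rangle|\le o(1)\|u\|_m^2+a^C\sum_{j\le m}\ell^{2j}\|u^{(j)}\|_{L^2(J)}^2.$$
For $0<\sigma\le1$ and $j\le m$, interpolation on $J$ at scale $\sigma\ell$ gives
$$\ell^j\|u^{(j)}\|_{L^2(J)}\le C\sigma\|u'\|_m+C\sigma^{-m}\|u\|_{L^2(J)}.$$
Taking for $\sigma$ a large enough negative power of $a$, we get
$$\langle u',\mathcal Au\rangle\ge\tfrac14\big(\|u\|_m^2+\|u'\|_m^2\big)-a^C\|u\|_{L^2(J)}^2.\tag{14}$$

*Step 2: the term at the barrier.* We have $\pi f=(\pi g)'$, and $g=u$ at the ends of $I_2$. By (9), $|\int_{I_2}f\,d\pi|\le2q^{3/4}n$. The oscillation of $f$ on $I_2$ is at most $2\sqrt a\,\|v\|_0$. Hence $\sup_{I_2}|f|\lesssim\|v\|_0+q^{3/4}n$.

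On $J$, the density $\pi$ increases with $|x|$, and
$$g(x)=\frac{q\,g(0)}{\pi(x)}+\frac1{\pi(x)}\int_0^x\pi f.$$
The last term is thus at most $\sup_J|f|$ in modulus. Moreover $1/\pi-G=O(1)$ on $J$, and $|q\,g(0)|\lesssim q^2+qn$. By the definition of $c$,
$$\|u\|_{L^2(J)}\le\|g-q\,g(0)G\|_{L^2(J)}\lesssim\|v\|_0+q^{3/4}n+q^2.$$
Multiplying by the bound $\|u\|_{L^2(J)}\lesssim\theta q$ gives
$$\|u\|_{L^2(J)}^2\lesssim\theta q\|v\|_0+q^{7/4}n+q^3.\tag{15}$$

*Step 3: conclusion.* Lemma 5 gives $\theta q\|v\|_0\lesssim\sqrt{qD}+\kappa n^2$. Also $q^{7/4}n\le q^3+q^{1/2}n^2$. Combining these with (13)–(15),
$$n^2\le12\,Q+a^C\big(\sqrt{qD}+q^3+(\kappa+q^{1/2})n^2\big).$$
For large $a$, the coefficient of $n^2$ on the right is at most $\frac12$. ∎

We now compute the current through the barrier. On $I_1$, define
$$\eta=-\frac2\Gamma\,\mathcal T\Lambda G,\qquad h_y=1+y\eta,\qquad R(y)=\int\frac G{h_y}\,dx.$$

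**Lemma 7.** We have $(1-\bar\theta)/2\le h_y\le2$ on $I_1$. With $\alpha=1/(m-1)$,
$$R(y)=\frac{(1+o(1))\,\varpi}{aq\sqrt{1-y^2}},\qquad\Big|\int\frac{Gf'}{h_y}\,d\mu-\frac{8y}\Gamma\Big|\lesssim q^{3/4}n+\frac{n^{2-\alpha}\|v\|_0^\alpha}{\ell q}.$$

*Proof.* By (10) and (12), $\eta=\eta_0+\tilde O(\ell^2)$, where $\eta_0=-2\mathcal TG/\|G\|_0^2$ satisfies $|\eta_0|\le1+o(1)$. As $|y|\ell^2\lesssim\kappa$, we get $h_y=1+y\eta_0+o(1)$. This proves the bounds on $h_y$.

By parity $\mathcal TG(0)=0$, and $(\mathcal TG)'=-G/\pi$. Hence $\eta_0(z/a)\to\int_0^z\operatorname{sech}^2=\tanh z$. By dominated convergence,
$$aqR(y)=\int_{\mathbb R}\frac{dz}{\cosh z+y\sinh z}+o(1)=\frac\varpi{\sqrt{1-y^2}}+o(1).$$

By (11) and (12), $1+\mathcal T(c\Lambda G+u)=h_y+\tilde O(n/q)$ on $I_1$. Since $\eta'=2\Lambda G/(\Gamma\pi)$, the derivatives of $h_y$ are $\tilde O(1)$. Apply Lemma 4 to $w=\zeta_2\chi v/h_y=\pi Gf'/h_y$. This gives
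$$\Big|\int\frac{Gf'}{h_y}\,d\mu-\int\pi Gf'\,dx\Big|\lesssim\frac nq\|v\|_{m-2}\le\frac nq\|v\|_0^\alpha\|v\|_{m-1}^{1-\alpha}\lesssim\frac{n^{2-\alpha}\|v\|_0^\alpha}{\ell q}.$$

Two integrations by parts give $\int\pi Gf'=\int(\mathcal AG)'\pi g$. On $I_2\setminus I_3$ we have $|(\mathcal AG)'|\lesssim1$, $|g|\lesssim n$ and $\pi\le q^{3/4}$. On $I_3$ the integrand is $-2b'(c\chi+\pi u)$. Here $b'\pi\le aq$, and
$$\int_{I_3}b'\chi=2\int b^2d\pi+O(q)=2+O(q).$$
Thus $\int\pi Gf'=-4c+\tilde O(q^{3/4}n)$. Finally $-4c=8y/\Gamma+\tilde O(qn)$ by (11). ∎

### B.3 Proof of Theorem 1

The exponents in $\lesssim$ may now depend on $r'$, so that $1/\ell\lesssim1$. Since the KSD is nonincreasing, B.2 applies to every $\mu_t$. Fix $L>1$ and put $T=L\tau\lesssim q^{-3}$. By (4), Lemma 6 and the Cauchy–Schwarz inequality,
$$\int_0^TD\,dt\lesssim q^2,\qquad\int_0^Tn^2\,dt\lesssim1.\tag{16}$$

Let $\epsilon=\alpha/6$. Call a time $t\le T$ *good* if $n^2\le q^{3-\epsilon}$ and $D\le q^{5-\epsilon}$. By (16), the other times form a set $B$ of measure $|B|\lesssim q^{-3+\epsilon}$. At good times Lemma 5 gives $\|v\|_0\lesssim q^{2-\epsilon}$. The two errors in Lemma 7 are then $\tilde O(q^{9/4-\epsilon/2})$ and $\tilde O(q^{2+\alpha/2-\epsilon(1+\alpha/2)})$. Hence, at good times,
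$$\int\frac{Gf'}{h_y}\,d\mu_t=\frac{8y}\Gamma+\tilde O(q^{2+\epsilon}).\tag{17}$$

To turn (17) into an equation for $y$, set
$$\psi_y(x)=-1+\frac2{R(y)}\int_{-\infty}^x\frac G{h_y},\qquad\tilde y(t)=\int\psi_{y(t)}\,d\mu_t.$$
For $0\le x\le z$ we have $G(z)\le C/\pi(x)$. Indeed $\pi(z)\ge\pi(x)/2$ if $z\le a$, and $G(z)=O(1)$ if $z\ge a$. Together with the symmetric statement for $x\le0$, this gives
$$|\psi_y-\operatorname{sign}|+|\partial_y\psi_y|+|\psi_y'|^2\lesssim q\,\mathbf 1_{I_2}/\pi.$$
We also have
$$|b-\operatorname{sign}|+|b'|^2\lesssim e^{-2a|x|}\le q\,\mathbf 1_{I_2}/\pi+q.$$
By Lemma 4, all these functions have $\mu_t$-integral $\lesssim q$. Now
$$\frac{dy}{dt}=-\int b'f'\,d\mu_t,\qquad\frac{d\tilde y}{dt}=-\int\psi_y'f'\,d\mu_t+\frac{dy}{dt}\int\partial_y\psi_y\,d\mu_t.$$
It follows that, at all times,
$$|\delta-y|+|\tilde y-y|\lesssim q,\qquad\Big|\frac{dy}{dt}\Big|+\Big|\frac{d\tilde y}{dt}\Big|\lesssim\sqrt{qD}.\tag{18}$$

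At good times, (17) and (18) give
$$\frac{d\tilde y}{dt}=-\frac{16y}{\Gamma R(y)}+\tilde O(q^{3+\epsilon}).$$
On $B$, we have $\int_B|d\tilde y/dt|\lesssim(q\cdot q^2|B|)^{1/2}\lesssim q^{\epsilon/2}$ and $\int_B|y|/(\Gamma R(y))\lesssim q^\epsilon$. Using (10) and Lemma 7, we conclude that for $t\le T$,
$$y(t)=\delta(0)-\frac1\tau\int_0^t(1+o(1))\,y\sqrt{1-y^2}\,dt'+\tilde O(q^{\epsilon/2}),\tag{19}$$
where the $o(1)$ is uniform in time.

The function $Y(t)=\operatorname{sech}(t/\tau+t_0)$ solves (6), and $0<Y\le\delta(0)$. Both $|y|$ and $Y$ stay below $(1+\bar\theta)/2$, where the right side of (6) is Lipschitz. Since $\delta(0)\ge a^{-r'}$, Grönwall's lemma applied to (19) gives $\sup_{t\le T}|y-Y|=o(\delta(0))$.

For later times, pick a good $t_1\in[T-\tau,T]$, which exists because $|B|=o(\tau)$. The KSD at $t_1$ is at most $|c|\Gamma^{1/2}+n$, and it bounds the KSD afterwards. Both parts of (11) then give, for all $t\ge t_1$,
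$$|y(t)|\le|y(t_1)|+\tilde O(q^{(1-\epsilon)/2}).$$
Moreover $Y(t)\le Y(t_1)\le2e^{1-L}\delta(0)$ for such $t$. With (18),
$$\limsup_{a\to\infty}\ \sup_{t\ge0}\frac{|\delta(t)-Y(t)|}{\delta(0)}\le4e^{1-L}.$$
Since $L$ is arbitrary, the theorem follows. ∎

### B.4 Proof of Corollary 2

By independence, $\mathbb E\|g_{\mu_0}-g_{\nu_\theta}\|_m^2\le N^{-1}\int k_\pi(x,x)\,d\nu_\theta\lesssim q^4$. Hence, with probability tending to one,
$$\mathrm{KSD}(\mu_0|\pi)\le(1+1/a)\,\theta q\sqrt{2a},\qquad\delta(0)\ge\theta/2,\qquad\int x^2d\mu_0\le a^3.$$
The factor $1+1/a$ does not affect B.2. Condition on this event, and let $P_t$ be the joint law of the particles. Since $\nu_\theta\le2\pi$, we have $\mathrm{KL}(P_0|\pi^{\otimes N})\le(N+1)\log2$ for large $a$.

Along a trajectory $(x^i_t)_{i\le N}$, Liouville's formula in $\mathbb R^N$ gives
$$\frac d{dt}\log\frac{dP_t}{d\pi^{\otimes N}}=-NQ(\mu_t)+\frac1N\sum_{i=1}^N\partial_1\partial_2k_\pi(x_t^i,x_t^i).\tag{20}$$
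Here $\partial_1\partial_2k_\pi(x,x)\lesssim1+x^2$. By (8), $\int x^2d\mu_t\lesssim1/q$ for $t\le T$. Integrating (20) and using $\mathrm{KL}(P_T|\pi^{\otimes N})\ge0$,
$$\mathbb E\int_0^TQ\,dt\lesssim1+\frac T{qN}\lesssim1.$$
Lemma 6 now gives $\mathbb E\int_0^Tn^2dt\lesssim1$. By Markov's inequality, (16) holds with probability at least $1-1/a$. The KL entered B.3 only through (16), so the rest of that proof applies unchanged. ∎

### B.5 Proof of Theorem 3

Here $\lesssim$ hides powers of $\beta$, uniformly in $\ell$ and $\theta$, and the letters $u$ and $h$ are reused. By Laplace's method, $\int e^{-\beta V}\asymp\beta^{-d/2}$, and the masses $\int\psi_\pm d\pi$ are bounded below. For $\mu_0=(1+\theta\Psi)\pi$, inequality (3) gives $\varepsilon\lesssim\theta e^{-\beta E}$. Moreover $\int\Psi\,d\mu_0=\theta\int\Psi^2d\pi\ge4\theta$.

*Part (i).* The critical points in the closure of $\{V<E\}$ are nondegenerate and have value $0$ or $E$. Hence $|\nabla V|^2\ge c_0\min(V,E-V)$ on this set, for some $c_0>0$. For an integer $p>m$, define
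$$\rho=e^{\beta(V-E)}\Big(\frac{(E-V)_+}{V+1/\beta}\Big)^p,\qquad u=-\rho\nabla V.$$
The field $u$ has compact support and $\|u\|_m\lesssim1$. On $\{V<E\}$,
$$\mathcal Au=\rho\Big[p|\nabla V|^2\Big(\frac1{E-V}+\frac1{V+1/\beta}\Big)-\Delta V\Big].$$
Choose $p$ with $pc_0/2\ge1+\sup|\Delta V|$. The bracket is then at least $1$ where $1/\beta\le V<E$. Thus $\mathcal Au\ge-C\beta^pe^{-\beta E}$ everywhere, and $\mathcal Au\ge\beta^{-p}/C$ on the support of $\nabla\Psi$. It follows that
$$|\nabla\Psi|^2\lesssim\mathcal Au+C\beta^pe^{-\beta E}.$$
By (2), for every $\mu$,
$$\int|\nabla\Psi|^2d\mu\lesssim\mathrm{KSD}(\mu|\pi)+e^{-\beta E}.\tag{21}$$

Along the flow, $|\frac d{dt}\int\Psi\,d\mu_t|^2\le D(\mu_t)\int|\nabla\Psi|^2d\mu_t$. The first claim follows from (21), (4) and the Cauchy–Schwarz inequality in time. At $t=T_\theta$ it reads $4\theta^2\lesssim T_\theta\,\theta^2e^{-3\beta E}$, which is the second claim.

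*Part (ii).* We construct a solution of $\mathcal Au=\Psi$ of the form $u=-\pi\nabla h$. Since $\pi^2\propto\pi_{2\beta}$ and $\int\Psi\,d\pi=0$, Assumption (B₃) at $2\beta$ gives
$$\Big|\int\Psi h\,d\pi\Big|\le\|\Psi\|_0\inf_{\lambda\in\mathbb R}\|\pi(h-\lambda)\|_0\lesssim e^{\beta E}\|\pi\nabla h\|_0.$$
So $\frac12\|\pi\nabla h\|_0^2-\int\Psi h\,d\pi$ has a minimizer $h\in H^1(\pi_{2\beta})$, unique up to constants. It is smooth by elliptic regularity. The field $u=-\pi\nabla h$ satisfies $\mathcal Au=\Psi$ and $\|u\|_0\lesssim e^{\beta E}$.

We next bound the derivatives of $u$. Differentiating $\mathcal Au=\Psi$ and using that $u/\pi$ is a gradient, we find
$$-\Delta u+Uu=s\Psi-\nabla\Psi,\qquad U=(|s|^2+\operatorname{div}s)\,\mathrm I-2\nabla s.$$
For large $\beta$, we have $U\succeq2\,\mathrm I$ outside a fixed ball and $U\succeq-C\beta\,\mathrm I$ everywhere. As in Agmon (1982), testing against $\varphi^2u$, with $\varphi$ Lipschitz and compactly supported, gives
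$$\int\varphi^2u^\top Uu\le\int|\nabla\varphi|^2|u|^2+\int\varphi^2u\cdot(s\Psi-\nabla\Psi).$$
Take for $\varphi$ a cutoff of $\min(e^{|x|},j)$, remove the cutoff, and let $j\to\infty$. This yields $\|e^{|x|}u\|_0\lesssim e^{\beta E}$. Interior elliptic estimates on unit balls lose only powers of $\beta(1+|x|)$. Hence $\|u\|_{H^m}\lesssim e^{\beta E}$, and so $\|u\|_{L^\infty}\lesssim e^{\beta E}$.

Cover the connected set $\overline{W_+\cup W_-}$ by $O(\beta^d)$ balls of radius $1/\beta$ centered in it. On these balls $|\nabla h|=|u|/\pi\lesssim e^{2\beta E}$. The oscillation of $h$ on the support of $\Psi$ is therefore $\lesssim e^{2\beta E}$. Clipping $h$ at its extreme values on that support does not increase the functional. By uniqueness, the same oscillation bound holds on $\mathbb R^d$.

For any $\mu$, (1) and (2) give
$$\int\Psi\,d\mu=\langle g_\mu,u\rangle\le\int g_\mu\cdot u\,dx+C\ell\,\|g_\mu\|_m\|u\|_{H^m}.$$
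An integration by parts gives $\int g_\mu\cdot u\,dx=\int hf_\mu\,d\pi$, and $\int f_\mu\,d\pi=0$. Using (B₃) at $\beta$, we obtain along the flow
$$\int\Psi\,d\mu_t\lesssim e^{5\beta E/2}\|\nabla f_{\mu_t}\|_{L^2(\pi)}+\ell\theta.\tag{22}$$

Fix $\beta$, $\ell$ and $T$, and let $\theta\to0$. By (8), $\sup_{t\le T}W_2(\mu_t,\pi)\to0$. By (7), the functions $\theta^{-2}|\nabla f_{\mu_t}|^2$ are locally equi-Lipschitz and have uniform quadratic growth. Hence
$$\|\nabla f_{\mu_t}\|_{L^2(\pi)}^2=D(\mu_t)+o(\theta^2)$$
uniformly for $t\le T$. By (4), there is $t\le T$ with $D(\mu_t)\lesssim\theta^2e^{-2\beta E}/T$. At this time, (22) gives
$$\int\Psi\,d\mu_t\le\beta^{C_1}\theta\big(e^{3\beta E/2}T^{-1/2}+\ell\big)+o(\theta)$$
for a constant $C_1$. Take $T=\beta^{2C_1+2}e^{3\beta E}$ and $\ell\le\beta^{-C_1-1}$. For small $\theta$, the right side is less than $2\theta\le\frac12\int\Psi\,d\mu_0$, so $T_\theta\le T$. ∎
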